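# When Does an Infinite-Horizon Treatment Regime Ignore a Noise Variable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference methods estimate an optimal infinite-horizon treatment regime through a root of an estimating equation. We ask whether every root ignores a covariate that is independent of all treatments, outcomes and clinical variables. Let $\gamma$ be the discount factor, $\rho$ the maximal correlation between successive values of the covariate, and $\lambda$ the exponential growth rate of the number of treatment sequences that the protocol allows. For every protocol, the covariate is guaranteed to be ignored if and only if $\gamma^2\rho^2\lambda\le1$. Above this threshold, a correctly specified model can have an asymptotically normal sample root that tailors treatment to the noise and finds it significant. For a baseline covariate, we also characterize the feature functions that are safe at every discount factor. For a Gaussian autoregression, a quadratic polynomial is always safe and a cubic is not. The same change occurs between two and three wide, symmetrically placed radial basis functions.

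## 1. Introduction

A dynamic treatment regime uses a patient's current information to choose the next treatment. Investigators seldom know which variables matter, so they include more than they need. The expected price is a loss of precision that disappears in large samples.

The goal of this manuscript is to find out whether that is the only price when the horizon is infinite. Ertefaie (2014) models the optimal action-value function linearly and estimates it from a temporal difference estimating equation, building on Maei et al. (2010); see also Ertefaie & Strawderman (2018). In the diabetes simulation of the 2014 paper, blood pressure and weight are autoregressive noise variables. Each enters through two radial basis functions, with separate coefficients for each treatment decision, and confidence intervals are suggested for selecting features. That study motivates our question: can a root of the population equation depend on such a variable?

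With a finite horizon it cannot. The last regression gives independent noise a zero coefficient, and backward induction passes this property to every earlier regression. With an infinite horizon there is no last regression, and a dependence on noise might sustain itself.

Projected Bellman equations can have no solution or several (de Farias & Van Roy, 2000; Lim & Lee, 2025). For evaluating a fixed regime, uniqueness amounts to the invertibility of one matrix (Perdomo et al., 2023). For optimization, Melo et al. (2008), Lim & Lee (2025) and Lee & Lim (2026) give sufficient conditions based, respectively, on feature covariances, diagonal dominance and a joint spectral radius. These conditions involve the features and the distribution of the observed treatments. The closest positive result is that of Tsitsiklis & Van Roy (1999), who prove uniqueness at every discount factor for optimal stopping of a stationary chain. A separate literature detects and removes irrelevant state variables (Dietterich et al., 2018; Ma et al., 2023; Zhou, 2024). To our knowledge, none of this work determines when retaining such a variable creates new roots.

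We give two exact answers. The first holds uniformly over feature functions and depends on the protocol, that is, on which changes of treatment are allowed. It is sharp for every protocol, including at the boundary. The second fixes the distribution of a baseline covariate and its feature functions, and decides whether they are safe at every discount factor.

Section 2 describes the data and the estimating equation. Section 3 states the results, Section 4 applies them to the diabetes study, and Section 5 discusses their scope. The proofs are in the supplementary sections at the end.

## 2. Adding a noise variable to the state

### 2.1. Data structure

We observe $n$ independent and identically distributed trajectories with $T\ge1$ decision points. The state at time $t$ is $(S_t,X_t)$, where $S_t$ is the *clinical state*. The treatment $A_t$ belongs to a finite set $\mathcal A_{S_t}$ and is followed by a reward $R_{t+1}$. There is an absorbing state $\emptyset$, in which all features and subsequent rewards are zero.

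*N.1 Noise.* The process $(X_t)$ is a stationary Markov chain with marginal law $\mu$ and transition operator $K$. It is independent of the whole clinical process $(S_t,A_t,R_{t+1})_{t\ge0}$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Let $\rho$ be the norm of $K$ on functions with mean zero. This is the maximal correlation between $X_t$ and $X_{t+1}$. A baseline covariate has $\rho=1$. For a Gaussian first-order autoregression, $\rho$ is the absolute value of the coefficient.

### 2.2. The treatment protocol

A *protocol* is a finite directed graph, with loops and multiple edges allowed. Its vertices are treatment statuses, such as the current drug or the number of drugs added so far. Its edges are treatments.

*N.2 Protocol.* Each state $s\ne\emptyset$ has a status, and $\mathcal A_s$ is a nonempty set of edges leaving that status. After treatment $a$, the next state is either $\emptyset$ or has the endpoint of $a$ as its status.

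Let $\Lambda_{aa'}=1$ if edge $a'$ starts where $a$ ends, and $\Lambda_{aa'}=0$ otherwise. Let $\lambda$ be the spectral radius of $\Lambda$. Equivalently,
$$
\lambda=\lim_{L\to\infty}(\text{number of allowed treatment sequences of length }L)^{1/L}.
$$
If drugs can be continued or added but never removed, then $\lambda=1$. Free choice among $m$ drugs gives $\lambda=m$. If there are two drugs and each must be kept for at least $k$ visits, then $\lambda>1$ solves $\lambda^k=\lambda^{k-1}+1$.

### 2.3. The estimating equation

Divide the feasible pairs $(s,a)$ into finitely many strata $b(s,a)$, each involving a single edge and each visited with positive probability before time $T$. The working model is
$$
Q_\theta(s,x,a)=q(s,a)+f_{b(s,a)}(x),\qquad q=\beta^\top\xi,\qquad f_b=\eta_b^\top\psi,
$$
where $\theta=(\beta,\eta)$. We write it as $\theta^\top\varphi(s,x,a)$.

*N.3 Features.* The span of the clinical features $\xi$ contains the stratum indicators. The rewards, and the features at every feasible treatment, have finite second moments.

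By N.3 we may centre $\psi$ without changing $\eta$. We take its centred components to be linearly independent. Let $\Psi$ be their span, let $\Pi$ be the orthogonal projection onto $\Psi$, and put $U=\Pi K$.

Let $V_\theta(s,x)=\max_{a\in\mathcal A_s}Q_\theta(s,x,a)$, with $V_\theta(\emptyset,x)=0$. For $0<\gamma<1$, the estimating function of Ertefaie (2014) is
$$
D(\theta)=\mathbb E\sum_{t=0}^{T-1}\{R_{t+1}+\gamma V_\theta(S_{t+1},X_{t+1})-Q_\theta(S_t,X_t,A_t)\}\,\varphi(S_t,X_t,A_t).
$$
The objective function is $M=D^\top W^{-1}D$, where $W=\mathbb E\sum_t\varphi\varphi^\top$. Hats denote empirical versions, and the estimator minimizes $\hat M$.

A root of $D$ is *spurious* if $\eta\ne0$. The noise is *ignored* if there is no spurious root. In that case, by Lemma 1 below, the roots are exactly the points $(\beta,0)$ for which $\beta$ solves the equation formed without $X$.

Our counterexamples are *finite problems*. In a finite problem, the clinical process is a finite Markov decision process with rewards $r(s,a)$. Its initial law has full support, and treatment is randomized uniformly over $\mathcal A_s$. Every pair $(s,a)$ is its own stratum, and $\xi$ consists of the stratum indicators. The working model is then correct: the optimal action-value function $Q^*(s,a)$ corresponds to $\theta_0=(Q^*,0)$. Without $X$, the estimating equation is the Bellman equation and has only one root.

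## 3. Identification

### 3.1. The effect of the protocol

The first result allows the clinical model to be misspecified and the clinical process to be non-Markovian.

**Theorem 1 (Noise is ignored up to the threshold).** *Assume N.1–3.*

I. *If $\gamma^2\rho^2\lambda\le1$, the noise is ignored.*

II. *If $\gamma^2\rho^2\lambda<1$, there is a constant $C$ such that $|\eta|\le C|D(\theta)|$ for all $\theta$. If the variables in N.3 also have finite fourth moments, every estimator with $\hat\theta=O_p(1)$ and $\hat D(\hat\theta)=O_p(n^{-1/2})$ satisfies $\hat\eta=O_p(n^{-1/2})$.*

The converse holds for every protocol. It uses a covariate that keeps its value with probability $\rho$ at each visit and is otherwise redrawn from $\mu$. Assumptions A.1–8 of Ertefaie (2014) are recalled in the Appendix.

**Theorem 2 (Sharpness).** *Fix any protocol, $\gamma\in(0,1)$ and $\rho\in(0,1]$ with $\gamma^2\rho^2\lambda>1$. There is a finite problem, with a finitely supported noise vector of the kind just described and with $\psi(x)=x$, for which the following hold for every $T\ge1$.*

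I. *Assumptions A.1–8 are satisfied, and $D$ has a spurious root $\theta^\dagger$ at which its Jacobian exists and is nonsingular.*

II. *With probability tending to one, $\hat D$ has an exact root $\hat\theta^\dagger$, which is therefore a global minimizer of $\hat M$, and $\sqrt n(\hat\theta^\dagger-\theta^\dagger)$ is asymptotically normal.*

III. *For some noise coefficient, the sandwich confidence interval computed at $\hat\theta^\dagger$ excludes zero with probability tending to one.*

The consistency asserted by Ertefaie (2014) for every $\gamma$ under A.8 must therefore be read as a local statement. A spurious root also changes the recommended treatment.

**Proposition 1.** *At a spurious root of a finite problem, no regime that maximizes $Q_\theta$ is a function of the clinical state alone. Moreover, $q\ge Q^*$, with strict inequality for some $(s,a)$.*

Under A.8, such a regime assigns a suboptimal treatment with positive probability.

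### 3.2. The effect of the feature functions

Above the threshold, a particular basis may still be safe. Fix $m\ge2$, and let $H$ be a finite-dimensional space of centred functions in $L^2(\mu)$. Call a unit vector $u\in H$ a *guard* of $H$ if
$$
\Big\langle u,\max_{j\le m}(g_j+c_j)\Big\rangle\le\max_{j\le m}\langle u,g_j\rangle\qquad(g_j\in H,\ c_j\in\mathbb R).\tag{1}
$$
Thus maximizing over treatments cannot increase the largest coefficient in direction $u$. Call a guard *balanced* if it has positive weight in some convex combination of guards that equals zero.

Set $\Psi_0=\Psi$. Let $\Psi_{i+1}$ consist of the elements of $\Psi_i$ that are orthogonal to all balanced guards of $\Psi_i$. After at most $\dim\Psi$ steps, the sequence stops at a space $\Psi_\infty$. This space depends only on $\mu$, $\Psi$ and $m$.

**Theorem 3 (Safe bases for a baseline covariate).** *Let $X_t=X_0$ for all $t$. Suppose that the protocol is strongly connected and that its largest out-degree is $m\ge2$.*

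I. *If $\Psi_\infty=\{0\}$, the noise is ignored under N.1–3 for every $\gamma<1$.*

II. *If $\Psi_\infty\ne\{0\}$, then for every $\gamma$ sufficiently close to one, some finite problem has a spurious root.*

For linear functions of a Gaussian vector, Gaussian integration by parts shows that every unit vector is a guard. For a saturated categorical covariate, the normalized contrasts $g\mapsto g(x)-g(x')$ are guards. Both bases are therefore safe. The next result treats two common nonlinear bases and lets the noise vary over time.

**Theorem 4 (Two terms against three).** *Let $(X_t)$ be a stationary Gaussian first-order autoregression with standard normal marginal and coefficient $\rho\in[0,1]$. Let $\psi$ be obtained by centring either*

*(a) the powers $x,\dots,x^k$, or*

*(b) the functions $\exp\{-h(x-x_j)^2\}$, where $h>0$ and the $k$ distinct centres $x_j$ form a set symmetric about zero.*

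I. *If $k\le2$, the noise is ignored under N.1–3 for every protocol and all $\gamma$, $\rho$ and $h$.*

II. *Let $k\ge3$ and, in case (b), let $h$ be sufficiently small. For every protocol with $\lambda>1$ and all $\gamma,\rho$ sufficiently close to one, some finite problem has a spurious root.*

The positive statements extend to several independent noise variables entered additively. To treat one of them, count the others as part of the clinical state.

## 4. The diabetes study

In the simulation of Ertefaie (2014), the status is the number of added drugs, from zero to four. The protocol has five loops and four forward edges, which correspond to the nine blocks of features. The two noise variables have autoregressive coefficient $\rho=1.25^{-1/2}\approx0.894$, and $\gamma=0.6$. We consider the version in which they are independent and stationary, with basis functions centred at the first and third population quartiles. The original simulation does not start them in stationarity.

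This design is protected in two ways. Since $\lambda=1$, Theorem 1 excludes spurious roots for every basis and every discount factor. Since each noise variable has two symmetrically placed basis functions, Theorem 4 excludes them for every protocol.

Both protections can be lost. If patients could switch freely among the four drugs, the threshold would be $\gamma\rho=1/2$, below the study's value of $0.537$. For two drugs with free switching, it is $0.707$. Requiring each drug to be kept for four quarterly visits raises it to $0.851$. Remark 1 of Ertefaie (2014) treats the number of basis functions as a trade-off between bias and variance. Theorem 4 shows that, when repeated switching is allowed, this number can also affect identification.

## 5. Discussion

We have shown that an independent covariate can destroy identification in an infinite-horizon analysis, and we have found the exact threshold at which this becomes possible. The threshold does not involve the treatment probabilities, the clinical dynamics or the length of follow-up.

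Proposition 1 suggests how to choose among roots. In a finite problem, the true root is the unique one with the smallest average fitted action value. This is the ordering used in the linear programming approach to dynamic programming (de Farias & Van Roy, 2003). Choosing the root with the largest average selects a spurious one whenever one exists.

The results have limits. The counterexamples may have many states, and they do not show that spurious roots are common. Theorems 3 and 4 concern population roots and give no numerical bound on how close $\gamma$ and $\rho$ must be to one. Exact sample roots are established only in Theorem 2. Finally, N.1 excludes covariates that influence the choice of treatment but not the outcome.

## Appendix: Assumptions

The assumptions of Ertefaie (2014), applied to the state $(S_t,X_t)$, are as follows.

- *A.1–3.* Transitions and treatment assignment are Markovian, transitions are time-homogeneous, and every feasible treatment has positive probability.
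- *A.4.* The optimal action-value function equals $\theta_0^\top\varphi$.
- *A.5–6.* Products of feature norms are integrable, and $W$ is nonsingular.
- *A.7.* A rank condition holds which, under A.8, says that the Jacobian of $D$ at $\theta_0$ is nonsingular.
- *A.8.* Each state has exactly one optimal treatment.

Every finite problem satisfies A.1–6.

## Supplementary materials

### S1. Lemmas

Let $\tau_b=\sum_{t<T}\Pr\{b(S_t,A_t)=b\}$, and define the probability measure
$$
P_b(\cdot)=\tau_b^{-1}\sum_{t<T}\Pr\{b(S_t,A_t)=b,\ S_{t+1}\in\cdot\}.
$$

**Lemma 1.** *The component of $D(\theta)$ corresponding to $\eta_b$ is*
$$
\tau_b\Big\langle\psi,\ \gamma\int UV_\theta(s',\cdot)\,P_b(ds')-f_b\Big\rangle .\tag{2}
$$
*When $\eta=0$, these components vanish and the remaining ones form the estimating function without $X$. In a finite problem with transition probabilities $P$, $D(\theta)=0$ is equivalent to*
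$$
f_{s,a}=\gamma\sum_{s'}P(s'\mid s,a)\,UV_\theta(s',\cdot),\tag{3}
$$
$$
q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\int V_\theta(s',x)\,\mu(dx)\tag{4}
$$
*for all feasible $(s,a)$.*

*Proof.* Condition on the clinical process. The terms involving $R_{t+1}$ and $q(S_t,A_t)$ vanish because $\psi$ is centred. Also
$$
\mathbb E\{\psi(X_t)g(X_{t+1})\}=\langle\psi,Kg\rangle=\langle\psi,Ug\rangle .
$$
This gives (2). When $\eta=0$, $V_\theta$ does not depend on $x$, and $U$ annihilates constants. In a finite problem, (2) gives (3), and the component for the indicator of $(s,a)$ gives (4). ∎

To construct a spurious root it therefore suffices to solve (3) with $f\ne0$, for any convenient $q$. Equation (4) then defines the rewards.

**Lemma 2.** *For $g_1,\dots,g_m\in L^2(\mu)$ and constants $c_j$,*
$$
\operatorname{var}\max_j(g_j+c_j)\le\sum_j\operatorname{var}g_j .
$$
*The inequality is strict if at least two of the $g_j$ are nonconstant.*

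*Proof.* Let $X,X'$ be independent with law $\mu$. Put $\Delta g=g(X)-g(X')$, so that $2\operatorname{var}g=\mathbb E(\Delta g)^2$. For $g=\max_j(g_j+c_j)$,
$$
(\Delta g)^2\le\max_j(\Delta g_j)^2\le\sum_j(\Delta g_j)^2 .
$$
Equality of expectations forces $\Delta g_i\,\Delta g_j=0$ almost surely for $i\ne j$. Then any two points in the support of $(g_i(X),g_j(X))$ share a coordinate. Such a set lies on one horizontal or vertical line, so $g_i$ or $g_j$ is constant. ∎

*Proof of Proposition 1.* Suppose that, at every state that can be reached in one step, a single treatment attains $V_\theta(s,x)$ for almost all $x$. Then (3) gives $\max\|f_{s,a}\|\le\gamma\max\|f_{s,a}\|$, so $f=0$. This proves the first claim.

Next, $\int V_\theta(s,\cdot)\,d\mu\ge\max_aq(s,a)$. By (4), $q$ dominates its image under the clinical Bellman operator. Iterating this monotone contraction gives $q\ge Q^*$. If $q=Q^*$, then $\int V_\theta(s,\cdot)\,d\mu=\max_aq(s,a)$ at every state reachable in one step. A maximizer of $q(s,\cdot)$ then attains $V_\theta(s,x)$ almost everywhere, and again $f=0$. ∎

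### S2. Proof of Theorem 1

**Part I.** At a root, let $z_a$ be the largest $\|f_b\|^2$ among strata that use edge $a$, with $z_a=0$ if there are none. We have $\|Ug\|^2\le\rho^2\operatorname{var}g$. Hence (2), N.2 and Lemma 2 give
$$
z_a\le\gamma^2\rho^2\sum_{a'}\Lambda_{aa'}z_{a'}.\tag{5}
$$

This inequality is strict if $\rho>0$ and two terms of the sum are positive. To see this, fix a next state $s'$. If two of its feasible treatments have nonzero noise functions, Lemma 2 is strict. Otherwise, $\operatorname{var}V_\theta(s',\cdot)$ is at most the largest term of the sum. In both cases the variance is strictly smaller than the sum. Strictness survives integration over $s'$ and maximization over finitely many strata.

Suppose that $z\ne0$. By (5), $\rho>0$ and each edge in the support of $z$ has a successor in that support. The support therefore contains a communicating class $\mathcal C$ of $\Lambda$ that has a cycle and has no successor in the rest of the support. Let $\lambda_{\mathcal C}\le\lambda$ be the spectral radius of the corresponding irreducible submatrix.

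Multiply (5), restricted to $\mathcal C$, by a positive left Perron vector. This gives $\gamma^2\rho^2\lambda_{\mathcal C}\ge1$, and hence $\lambda_{\mathcal C}>1$. Some edge of $\mathcal C$ must then have two successors in $\mathcal C$, so one of the inequalities is strict. The same multiplication now gives $\gamma^2\rho^2\lambda_{\mathcal C}>1$, a contradiction.

**Part II.** For arbitrary $\theta$, (2) shows that the norm of $f_b-\gamma\int UV_\theta\,dP_b$ is at most a constant times $|D(\theta)|$. Thus, for each $\delta>0$, the componentwise inequality
$$
z\le(1+\delta)\gamma^2\rho^2\Lambda z+C_\delta|D(\theta)|^2\mathbf 1
$$
holds. Choose $\delta$ with $(1+\delta)\gamma^2\rho^2\lambda<1$ and sum the Neumann series. This gives the stated bound.

On a bounded parameter set, the summands of $\hat D$ are Lipschitz in $\theta$ with a square-integrable Lipschitz constant. Such a class is Donsker (van der Vaart, 1998, Example 19.7). Hence $D(\hat\theta)=O_p(n^{-1/2})$, and the bound applies. ∎

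### S3. Proof of Theorem 2

We build decision trees that merge $N$ nearly disjoint noise effects into one whose norm is larger by a factor of order $N^{1/2}$. A final decision converts the merged effect back into one of the original effects. Amplification by repeated regression also underlies the lower bounds of Wang et al. (2021). Here it has to close up into an exact fixed point.

The noise kernel gives $U=\rho\Pi$. Below, $|\cdot|$ is the Euclidean norm and $\bigvee$ is the coordinatewise maximum.

**Step 1: treatment sequences.** Since $\lambda>1$, the protocol has a strongly connected component with growth rate $\lambda$, containing a vertex $v$ with at least two outgoing edges. By Perron–Frobenius theory, the $L$th root of the number of closed walks of length $L$ at $v$ has upper limit $\lambda$.

Along a sequence $L\to\infty$, we can therefore choose a set $\mathcal W$ of $N=2^{k-1}$ such walks, with a common first edge $a_1$, so that
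$$
(\gamma\rho)^LN^{1/2}L^{-2}\to\infty .\tag{6}
$$
Let $a_0\ne a_1$ be another edge leaving $v$, and put $\epsilon=L^{-2}$. All $o(1)$ terms refer to this sequence.

**Step 2: the noise law.** Index the standard basis $e_l$ of $\mathbb R^{2N}$ by $l\in\mathbb F_2^k$, and let $\mathcal I=\mathbb F_2^k\setminus\{0\}$. Let $B_{il}\in\{0,1\}$ be the inner product of $i$ and $l$ modulo two. For $i\in\mathcal I$, put
$$
u_i=(2N)^{-1/2}\sum_l(2B_{il}-1)e_l,\qquad y_i=e_i+u_i .
$$
The $u_i$ are normalized rows of a Hadamard matrix, so they are orthonormal. Hence $|y_i|\le2$ and $\sum_iy_iy_i^\top\preceq4I$.

Define finite measures
$$
\nu=(1-\epsilon)\sum_l\delta_{e_l}+\nu',\qquad\nu'=\frac\epsilon8\sum_{i\in\mathcal I}\delta_{y_i}+\nu'',
$$
where $\nu''$ is finitely supported in $\{|x|\le\epsilon\}$ and is chosen so that
$$
\int x\,d\nu=0,\qquad\int xx^\top d\nu'=\epsilon I .
$$
To construct $\nu''$, let $\bar x$ be the first moment of the other atoms of $\nu$. Place mass $1/\alpha$ at $-\alpha\bar x$. For small $\alpha>0$, the second moment still needed is positive semidefinite. Write it as a sum of matrices $pp^\top$, and supply each with masses $1/(2\alpha^2)$ at $\pm\alpha p$. All the new atoms lie in $\{|x|\le\epsilon\}$ when $\alpha$ is small.

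Let $\mu$ be $\nu$ normalized to a probability measure, and identify each linear function with its coefficient vector. Since $\int xx^\top d\nu=I$, we have $\Pi g=\int g(x)x\,d\nu$. For $g(x)=\max_af_a^\top x$ and $\Delta^2=\sum_a|f_a|^2$,
$$
|\Pi g|\le\Delta,\qquad\Big|\Pi g-\bigvee_af_a\Big|\le2\epsilon\Delta .\tag{7}
$$
The first bound follows from $g^2\le\sum_a(f_a^\top x)^2$. For the second, write
$$
\Pi g=(1-\epsilon)\bigvee_af_a+\int g(x)x\,d\nu' .
$$
Here $|\bigvee_af_a|\le\Delta$, and the integral has norm at most $\epsilon\Delta$ by the Cauchy–Schwarz inequality.

**Step 3: the clinical process.** The states are pairs $(i,w)$, where $i\in\mathcal I$ and $w$ is a proper prefix of a walk in $\mathcal W$. Write $o$ for the empty prefix. The status of $(i,w)$ is the endpoint of $w$, which is $v$ when $w=o$. Its feasible treatments are the edges $a$ for which $wa$ is a prefix. At $(i,o)$ we also allow $a_0$, which leads to $\emptyset$.

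For each $i$, fix a bijection $j_i$ from $\mathcal W$ to the $N$-element set $\{j:B_{ij}=1\}$. A treatment that extends $w$ leads to $\emptyset$ with probability $1-\sigma$. Otherwise it leads to $(i,wa)$ if $wa$ is shorter than $L$, and to $(j_i(wa),o)$ if $wa\in\mathcal W$.

Put $\kappa=\gamma\rho\sigma$ and $c=\kappa^{L-1}(N/2)^{1/2}$. By (6), for large $L$ we can choose $\sigma\in(0,1)$ so that
$$
\kappa c\,\epsilon/8=2 .\tag{8}
$$
Set $q\{(i,o),a_0\}=c/2$, and set $q=0$ elsewhere. Equation (3) forces the noise coefficient of $\{(i,o),a_0\}$ to be zero. For the other pairs, write $f_{i,wa}$ for the noise coefficient of $\{(i,w),a\}$.

**Step 4: solving within each tree.** Take $z\in Z=[3/4,5/4]^{\mathcal I}$. For $w\in\mathcal W$, set $f_{i,w}=z_jy_j$ with $j=j_i(w)$. For shorter nonempty prefixes, define $f_{i,w}$ by (3):
$$
f_{i,w}=\kappa\,\Pi\max_a f_{i,wa}^\top x .
$$
Fix $i$. Let $\ell(w)$ be the length of $w$, and let $\mathcal J_w$ be the image under $j_i$ of the walks extending $w$. Put $\Delta_w^2=\sum_{j\in\mathcal J_w}|z_jy_j|^2$, so that $\Delta_w^2=\sum_a\Delta_{wa}^2$. Backward induction gives
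$$
|\kappa^{\ell(w)-L}f_{i,w}|\le\Delta_w,\qquad
\Big|\kappa^{\ell(w)-L}f_{i,w}-\bigvee_{j\in\mathcal J_w}z_jy_j\Big|\le2\epsilon\{L-\ell(w)\}\Delta_w .
$$
The induction step uses (7) and the inequality $|\bigvee_af_a-\bigvee_af_a'|^2\le\sum_a|f_a-f_a'|^2$.

Take $w=a_1$, for which $\Delta_w\le(5/2)N^{1/2}$. Every coordinate of $z_ju_j$ has absolute value at most $(5/4)(2N)^{-1/2}$. Hence $\bigvee_{j\in\mathcal J_w}z_jy_j$ is within Euclidean distance $5/4$ of $\sum_jB_{ij}z_je_j$. It follows that
$$
c^{-1}f_{i,a_1}=(2/N)^{1/2}\sum_{j\in\mathcal I}B_{ij}z_je_j+o(1)
$$
in Euclidean norm, uniformly in $i$ and $z$.

Consequently, $c^{-1}f_{i,a_1}^\top x=o(1)$ uniformly over the points $e_l$ and the support of $\nu''$. At the remaining atoms,
$$
c^{-1}f_{i,a_1}^\top y_j=N^{-1}\sum_{l\in\mathcal I}B_{il}(2B_{jl}-1)z_l+o(1).\tag{9}
$$
For $j=i$, the main term is at least $3/4$. For $j\ne i$, the signs sum to zero, so it is at most $1/4$.

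For large $L$, therefore, $a_1$ is strictly preferred at $(i,o)$ when $x=y_i$, and $a_0$ is strictly preferred at every other listed atom. In particular, $y_i$ coincides with none of those atoms, and $\nu\{y_i\}=\epsilon/8$.

**Step 5: closing the loop.** We have shown that
$$
V_\theta\{(i,o),x\}=c/2+(f_{i,a_1}^\top y_i-c/2)\,1(x=y_i).
$$
By (8), $\kappa\Pi V_\theta\{(i,o),\cdot\}=F_i(z)y_i$, where $F_i(z)=2c^{-1}f_{i,a_1}^\top y_i-1$. The equations of (3) not yet imposed are exactly $z=F(z)$.

Let $\bar B=(B_{ij}/N)_{i,j\in\mathcal I}$. By (9),
$$
F(z)=2\bar Bz-\mathbf 1+\omega(z),
$$
where $\omega$ is continuous and $\sup_Z\|\omega\|_\infty=o(1)$. The matrix $\bar B$ is symmetric and doubly stochastic, and $\bar B^2=(I+\mathbf 1\mathbf 1^\top)/(2N)$.

Suppose that $(I-2\bar B)\zeta=\omega$. Summing the coordinates gives $\mathbf 1^\top\zeta=-\mathbf 1^\top\omega$. Multiplying by $I+2\bar B$ then gives
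$$
(1-2/N)\zeta=(I+2\bar B)\omega-(2/N)(\mathbf 1^\top\omega)\mathbf 1 .
$$
Thus, for $N\ge4$, the matrix $I-2\bar B$ is invertible and its inverse has $\ell_\infty$ operator norm at most $14$.

For large $L$, the map $z\mapsto\mathbf 1+(I-2\bar B)^{-1}\omega(z)$ sends $Z$ into its interior. Brouwer's theorem gives a fixed point, which satisfies $z=F(z)$. This solves (3) with $f\ne0$.

Fix such an $L$. Now vary $(q,\sigma)$ slightly, including the offsets $q$ in the recursion of Step 4. All quantities are continuous in $(z,q,\sigma)$, and $Z$ is compact. The strict preferences at $(i,o)$ persist, so $\kappa\Pi V_\theta\{(i,o),\cdot\}$ remains a multiple of $y_i$. The resulting map still sends $Z$ into itself. Hence (3) has a nonzero solution for every $(q,\sigma)$ in an open set.

**Step 6: removing ties and singularities.** A *selection* $\pi$ assigns a feasible treatment to each $(s,x)$. There are finitely many selections. Replacing the maximum by $\pi$ turns (3) and (4) into a linear system
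$$
\theta=(r,0)+\sigma C_\pi\theta,
$$
where $C_\pi$ does not depend on $\sigma$.

For all but finitely many $\sigma$, every $I-\sigma C_\pi$ is nonsingular, and the linear version of (3) determines $f$ as a linear function of $q$. Both facts hold because the relevant determinants are polynomials equal to one at $\sigma=0$. The linear version of (4) then gives $r=G_\pi q$ for a matrix $G_\pi$.

For two selections, put
$$
\theta_{\pi,\pi'}(q)=(I-\sigma C_{\pi'})^{-1}(G_\pi q,0).
$$
This is linear in $q$, rational in $\sigma$, and equal to $(q,0)$ at $\sigma=0$. For $a\ne a'$, the contrast $Q_\theta(s,x,a)-Q_\theta(s,x,a')$ at $\theta_{\pi,\pi'}(q)$ is therefore a nonzero linear form in $q$, except for finitely many $\sigma$.

Within the open set of Step 5, choose $\sigma$ outside all these exceptional sets, and then choose $q$ outside the finitely many hyperplanes. Let $\theta^\dagger$ be the resulting solution of (3), let $\pi$ be a maximizing selection for it, and set $r=G_\pi q$.

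Every root of this problem equals $\theta_{\pi,\pi'}(q)$ for one of its own maximizing selections $\pi'$. Every root therefore has a unique maximizing treatment at each state, and has the nonsingular Jacobian $-W(I-\sigma C_{\pi'})$. Applied to $\theta_0$, this gives A.7 and A.8. Applied to $\theta^\dagger$, it completes Part I.

**Step 7: the sample equation.** The maximizing selection is constant on a neighbourhood of $\theta^\dagger$. There $\hat D$ is affine, and its slope converges in probability to a nonsingular matrix. Moreover, $\hat D(\theta^\dagger)$ is an average of bounded, independent, identically distributed vectors with mean zero. Solving the affine equation and applying the central limit theorem proves Part II.

The sandwich standard errors at $\hat\theta^\dagger$ are $O_p(n^{-1/2})$, while some noise coefficient converges to a nonzero limit. This proves Part III. ∎

### S4. Proof of Theorem 3

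The next lemma constructs a root from a convex set that expands under maximization. It is in the spirit of the link between invariant norms and joint spectral radii (Rota & Strang, 1960).

**Lemma 3.** *Suppose that some vertex of the protocol has $m$ outgoing edges that each lie on a closed walk. Let $K_\rho$ be transition operators preserving $\mu$ that converge strongly to the identity on $L^2(\mu)$ as $\rho\to1$. Let $H\ne\{0\}$ be a subspace of $\Psi$ with no balanced guard, and suppose that*
$$
\Pi K_\rho\max_{j\le m}(g_j+c_j)\in H\qquad(g_j\in H,\ c_j\in\mathbb R).\tag{10}
$$
*Then, for all $\gamma,\rho$ sufficiently close to one, some finite problem has a spurious root.*

*Proof.* Let $\mathbb B$ be the closed unit ball of $H$, and define
$$
\mathcal Y=\Big\{\Pi\max_j(g_j+c_j):g_j\in\mathbb B,\ c_j\in\mathbb R\Big\}.
$$
Letting $\rho\to1$ in (10) shows that $\mathcal Y\subset H$. The set $\mathcal Y$ contains $\mathbb B$ and is bounded by Lemma 2. Its support function $\Sigma(u)=\sup_{y\in\mathcal Y}\langle u,y\rangle$ is therefore continuous and at least one on the unit sphere of $H$.

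Suppose that a unit vector $u$ is not a guard, and take $g_j,c_j$ violating (1). After subtracting a common multiple of $u$ from the $g_j$, we have
$$
\max_j\langle u,g_j\rangle<0<\Big\langle u,\max_j(g_j+c_j)\Big\rangle .
$$
For small $\alpha>0$, all the functions $u+\alpha g_j$ lie in $\mathbb B$. Using them with offsets $\alpha c_j$ shows that $\Sigma(u)>1$.

The guards form a compact set whose convex hull excludes zero. By separation, some $p_0\in H$ satisfies $\langle u,p_0\rangle<0$ for every guard. If there are no guards, take $p_0=0$. On the compact set of unit vectors with $\langle u,p_0\rangle\ge0$, the function $\Sigma-1$ has a positive minimum. After shrinking $p_0$, we obtain
$$
\Sigma(u)>1+\langle u,p_0\rangle\qquad(u\in H,\ \|u\|=1).
$$
By compactness of the sphere, this inequality also holds for the support function of finitely many points $y_l=\Pi\max_j(g_{lj}+c_{lj})$, with $g_{lj}\in\mathbb B$. Thus $\mathbb B+p_0$ lies in the interior, relative to $H$, of their convex hull.

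Let $a_1,\dots,a_m$ be the edges in the hypothesis. By repeating closed walks, choose one beginning with each $a_j$, all of the same length $L$. With $U=\Pi K_\rho$, put
$$
\tilde y_l=(\gamma U)^L\max_j(g_{lj}+c_{lj}).
$$
These points lie in $H$ by (10), and they converge to $y_l$ as $\gamma,\rho\to1$. For $\gamma,\rho$ close to one, $\mathbb B+p_0$ is still interior to their convex hull. There are then positive probabilities $P_{lj,l'}$, summing to one over $l'$, such that
$$
g_{lj}+p_0=\sum_{l'}P_{lj,l'}\,\tilde y_{l'} .
$$

Create a clinical state for each $l$, with feasible treatments $a_1,\dots,a_m$. Choosing $a_j$ commits the patient to the $j$th walk, through $L-1$ further states that are specific to $(l,j)$ and have one feasible treatment each. The last step leads to $l'$ with probability $P_{lj,l'}$. Set $q(l,a_j)=c_{lj}$, and set $q=0$ elsewhere. Eliminating the intermediate states reduces (3) to
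$$
f_{l,a_j}=\sum_{l'}P_{lj,l'}(\gamma U)^L\max_{j'}(f_{l',a_{j'}}+c_{l'j'}).
$$
This is solved by
$$
f_{l,a_j}=g_{lj}+p,\qquad p=\{I-(\gamma U)^L\}^{-1}p_0,
$$
where the inverse exists because $\|\gamma U\|<1$. The $g_{lj}$ are not all equal, since otherwise the $y_l$ would coincide. Hence $f\ne0$. ∎

**Part I.** Here $U=\Pi$. Suppose that all the $f_b$ of a root lie in $\Psi_i$, and let $u$ be a guard of $\Psi_i$. Inequality (1) also covers fewer than $m$ functions, by repetition. Together with (2), it gives
$$
\max_b\langle u,f_b\rangle\le\gamma\max\Big\{0,\max_b\langle u,f_b\rangle\Big\}.
$$
Thus $\langle u,f_b\rangle\le0$ for every guard and every $b$. If a positive combination of guards is zero, each of the corresponding inner products must vanish. Hence all the $f_b$ lie in $\Psi_{i+1}$, and by induction they lie in $\Psi_\infty=\{0\}$.

**Part II.** We show by induction that every $\Psi_i$ satisfies (10) with $K_\rho=I$. This is clear for $\Psi_0$. Let $g_j\in\Psi_{i+1}$ and $y=\Pi\max_j(g_j+c_j)$. By induction, $y\in\Psi_i$. By (1), $\langle u,y\rangle\le0$ for every balanced guard $u$ of $\Psi_i$. Balance forces equality, so $y\in\Psi_{i+1}$.

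The space $\Psi_\infty$ has no balanced guard, because the sequence has stopped there. Lemma 3 applies with $H=\Psi_\infty$ and the constant family $K_\rho=I$. ∎

### S5. Proof of Theorem 4

Both $K$ and $\Pi$ commute with the reflection $x\mapsto-x$. Thus $U$ preserves parity.

**Part I.** Write $f_b=\eta_{b1}\psi_1+\eta_{b2}\psi_2$, where $\psi_1$ is odd and $\psi_2$ is even. One term is absent when $k=1$. Put $\bar\eta_i=\max_b|\eta_{bi}|$. For every $s$,
$$
|V_\theta(s,x)-V_\theta(s,-x)|\le2\bar\eta_1|\psi_1(x)| .
$$
The odd part of $V_\theta(s,\cdot)$ therefore has norm at most $\bar\eta_1\|\psi_1\|$. At a root, (2) gives $\bar\eta_1\le\gamma\bar\eta_1$, so $\bar\eta_1=0$.

It follows that
$$
|V_\theta(s,x)-V_\theta(s,x')|\le\bar\eta_2|\psi_2(x)-\psi_2(x')| .
$$
Hence $\operatorname{var}V_\theta(s,\cdot)\le\bar\eta_2^2\|\psi_2\|^2$. Now (2) gives $\bar\eta_2\le\gamma\bar\eta_2$, so $\eta=0$.

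**Part II.** Since $\lambda>1$, some vertex has two outgoing edges that lie on closed walks. The autoregressive operators converge strongly to the identity as $\rho\to1$. It remains to find a space $H$ for Lemma 3 with $m=2$. We use the following special case of (1): if $u$ is a guard of $H$ and $g\in H$ is orthogonal to $u$, then
$$
\langle u,(g-c)_+\rangle\le0\qquad(c\in\mathbb R).\tag{11}
$$

*Case (a).* Take $H=\Psi$, and let $u$ be a guard. The span of $x$ and $x^3$ contains a nonzero $g$ orthogonal to $u$. Choose its sign so that its leading coefficient is positive. For large $c$, the set $\{g>c\}$ is a half-line $(x_c,\infty)$, and $x_c\to\infty$ as $c\to\infty$. By (11), $u$ has a negative leading coefficient. Every convex combination of guards is therefore negative for large $x$, so no guard is balanced.

*Case (b).* Let $H_h$ be the space of even functions in $\Psi$. It satisfies (10) and has dimension $d=\lceil k/2\rceil\ge2$. We first show that it tends to a polynomial space as $h\to0$. This is the flat limit familiar from radial basis interpolation (Driscoll & Fornberg, 2002).

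The centred, symmetrized radial functions form a basis of $H_h$. Each is a power series in $h$ whose coefficients are centred even polynomials. The series converge in $L^2(\mu)$ for $|h|<1/4$, because $\exp\{|h|(x-x_j)^2\}$ is then square-integrable.

If the values of these $d$ series at $h=0$ are linearly dependent, take a nontrivial combination that vanishes there. Divide it by $h$, and substitute it for one of the series that it involves. This preserves the span for $h>0$ and lowers the order of vanishing of the Gram determinant by two. That order is finite, so the process stops. Consequently, the projection onto $H_h$ converges in operator norm to the projection onto a $d$-dimensional space $H_0$ of centred even polynomials.

Let $u$ be a guard of $H_0$. Since $d\ge2$, some nonzero $g\in H_0$ with positive leading coefficient is orthogonal to $u$. For large $c$, $\{g>c\}=\{|x|>x_c\}$, with $x_c\to\infty$. As $u$ is even, (11) forces its leading coefficient to be negative. Thus $H_0$ has no balanced guard.

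Suppose that $H_h$ had a balanced guard along a sequence $h\to0$. By Carathéodory's theorem, zero would be a convex combination of $d+1$ guards of $H_h$. Along a subsequence, the weights converge and the guards converge to unit vectors in $H_0$. These limits are guards of $H_0$: apply (1) to the projections onto $H_h$ of any $g_1,g_2\in H_0$, and pass to the limit. Then $H_0$ would have a balanced guard, a contradiction. Lemma 3 therefore applies to $H_h$ for all sufficiently small $h$. ∎
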